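# Private Messages as a Substitute for Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doval and Skreta (2022) give a revelation principle for short-term mechanisms whose output messages are public, and leave open what happens when they are private. We study this question in infinite-horizon, discounted, quasilinear environments with finitely many types and allocations.

Suppose first that mechanisms exchange private messages with every player, that the randomization device is observed with arbitrarily small noise, and that large enough transfers, including money burning, are available. Then, at every discount factor, the equilibrium outcomes are exactly the incentive compatible long-term contracts that nobody wants to quit. This characterization is linear and involves no posterior beliefs. It covers several agents if non-participants are unaffected by the trades of others.

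Suppose instead that there is one agent and outputs are merely hidden from her. In stationary private-value screening problems with a highest type and sure gains from trade, a sufficiently patient principal with enough messages then attains his full commitment payoff.

Both constructions rest on off-path beliefs about a payoff-irrelevant signal with countably many values. These beliefs are Kreps–Wilson consistent. The second result also lets mechanisms tremble after a deviation at the outset.

KEYWORDS: *limited commitment, revelation principle, informed principal, private communication, Coase conjecture, ratchet effect*

JEL CLASSIFICATION: C72, D82, D86

## 1. Introduction

A principal who can sign long-term contracts solves an optimization problem. One who can promise only today's terms plays a game against his future selves, and usually loses by it. The durable-good monopolist cuts his price (Gul, Sonnenschein and Wilson, 1986), and the regulator tightens the targets of a firm that has proved efficient (Laffont and Tirole, 1988).

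Doval and Skreta (2022; henceforth DS) brought this game within reach. Their principal chooses, each period, a mechanism that takes a confidential input from the agent and returns an allocation and an output message. They prove that the outputs may be taken to be his posterior beliefs. One must still find what he would go on to do at each belief, which is a fixed-point problem.

DS assume that outputs are public. They note in their Section 2.2 that a principal who saw outputs privately would become informed, so that his offers would be signals. They pose the comparison of the two games as an open question. The question matters because a principal who can garble a report can presumably also keep the result to himself.

This paper shows that privacy can remove the commitment problem, and that signaling is the reason.

Theorem 1 treats a game in which every player can exchange private messages with the mechanism and the randomization device is almost public. Call an outcome *self-enforcing* if no agent gains by misreporting and then quitting at a time of her choice, and the principal never prefers to shut down. In quasilinear environments with rich enough transfers, the equilibrium outcomes are exactly the self-enforcing ones. The fixed point disappears, and the principal's best equilibrium solves a linear program. Every outcome of the public game is self-enforcing, so privacy only adds outcomes. In standard screening problems and auctions it adds the full commitment solution.

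The main idea is a reward for rejection that costs the principal nothing. An agent who turns down an unexpected offer is invited to bet on the principal's private signal. The principal regards the bet as fair. The agent has drawn an inference from the unexpected offer and believes she will win. Her expected winnings exceed the gains from trade, so no profitable offer is accepted.

Theorem 2 makes only the change that DS describe. The principal sends no input, there is no noisy device, and the agent does not see the output. The principal must now create his private information himself, and he must be willing to honor a bet that no mechanism can settle. We show that a patient principal still attains the commitment payoff in stationary private-value screening problems with a highest type and sure gains from trade. In the durable-good example of DS, he charges the monopoly price once and never cuts it. With public outputs this is impossible unless the lowest valuation is a monopoly price (Proposition 1).

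These are results about what equilibrium permits, and they do not select a unique outcome. They use offers as signals and use signals with no largest value. Section 2.2 discusses both features.

**Related Literature:** The revelation principles of Bester and Strausz (2001, 2007) and DS concern a principal with no private information. With public outputs and two valuations, a durable-good seller cannot improve on posted prices (Doval and Skreta, 2024). Skreta (2015) and Liu et al. (2019) study the cost of limited commitment in auctions.

Three papers are closest to ours. Brzustowski, Georgiadis-Harris and Szentes (2023) overturn the Coase conjecture with long-term contracts that store reports and that the seller may abandon. Lomys and Yamashita (2022) overturn it with a long-lived mediator. Attar, Bozzoli and Strausz (2026) attain the commitment outcome, uniquely, in a moral-hazard model of renegotiation. Their mechanism sends private signals to the agent and lets her trigger a punishment after a new offer. The idea of making an off-path offer unattractive through private signals is thus already present in their work. All three papers use a contract or mediator that outlives the period. Here nothing does, so the principal must be willing to administer his own punishment.

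Several tools are borrowed. The signals resemble those of Rubinstein (1989), and the power of such signals in infinite-horizon games is known from Weinstein and Yildiz (2013). Feinberg (2000) shows that the link between common priors and the absence of agreeable bets depends on compactness. Myerson (1986) and Sugaya and Wolitzky (2021) study how communication supports off-path beliefs. Our tickets adapt the check vectors of Rabin and Ben-Or (1989), and our passwords use a standard oblivious-transfer correlation (see Rivest, 1999). The use of costless labels to secure existence follows Manelli (1996).

**Organization:** Section 2 sets up the model. Section 3 states the characterization and applies it. Section 4 treats outputs seen only by the principal, and Section 5 concludes. Proofs are in Appendices A–D.

## 2. Model

**Primitives:** A principal (player $0$, he) and agents $i=1,\dots,N$ (she) meet in periods $t=1,2,\dots$ and share a discount factor $\delta\in(0,1)$. Agent $i$ privately knows her type $\theta_i$, which lies in a finite set $\Theta_i$. The profile $\theta$ has a full-support prior $\mu$.

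An allocation $a=(y,x)$ consists of a decision $y=(y_1,\dots,y_N)$ from a finite set $Y$ and a vector of receipts $x=(x_0,\dots,x_N)$ from a finite set $X$. Past decisions may restrict which decisions are feasible, but the outside option $y^*=(y_1^*,\dots,y_N^*)$ is always feasible. Write $a^*=(y^*,0)$.

Player $i$ maximizes the expectation of $\sum_t\delta^{t-1}U_{it}$, where
$$U_{it}(\theta)=u_{it}(y_1,\dots,y_t;\theta)+x_{it}.$$
Here $y_t$ is the period-$t$ decision, with components $y_{it}$, and the functions $u_{it}$ are uniformly bounded. Let $B=\sup\sum_{i=0}^N u_{it}$. We maintain two assumptions.

**Assumption 1** (Outside options). *For each agent $i$, $u_{it}=0$ whenever $y_{it}=y_i^*$. Also, $u_{0t}=0$ whenever $y_t=y^*$.*

With one agent this is a normalization (Appendix A). With several, it says that an agent who stays out is unaffected by the current trades of others.

**Assumption 2** (Transfers). *Every $x\in X$ has $\sum_{i=0}^Nx_i\le0$. For some $K>0$ with $\delta K\ge B$, the set $X$ contains $(-K,\dots,-K)$ and every balanced vector with $x_1,\dots,x_N\in\{-K,0,K\}$.*

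Any price in $[-K,K]$ can then be charged by a lottery, and we use prices in this sense.

**Mechanisms:** A mechanism gives each player a finite set of inputs, and each agent may also abstain. It maps these choices to a lottery over a feasible allocation, a public output, and one private output per player. Output sets are finite. An agent who abstains gets $y_i^*$, no transfer, and no private output. If all agents abstain, the result is $a^*$ and no output. The *null mechanism* has trivial messages and always implements $a^*$. No mechanism can read earlier messages or bind anyone in later periods.

**The private game:** Fix $\varepsilon\in(0,2/3]$. Each period runs as follows.

1. A device draws $j\in\mathbb Z$ with probability proportional to $2^{-|j|}$ and shows it to the principal. Agent $i$ sees $k_i=j+e_i$. The error $e_i$ equals $0$ with probability $1-\varepsilon$ and each of $\pm1$ with probability $\varepsilon/2$. All draws are independent of one another and of the past.
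2. The principal publicly offers a mechanism.
3. Simultaneously, he chooses an input and each agent chooses an input or abstains.
4. Everyone sees who abstained, the allocation, and the public output. Inputs and private outputs are seen only by their owners.

**The public game:** This is the game of DS. There is one agent, the principal has no input, there are no private outputs, and the device is public.

**Equilibrium:** An *equilibrium* is a sequentially rational assessment whose beliefs are consistent in the sense of Kreps and Wilson (1982). Appendix A gives the definition for our infinite games. Its *outcome* is the induced law $\eta$ of the types and the allocation path. We write $\eta_\theta$ for the law of the path given $\theta$.

**Example 1.** A seller owns one durable good, worthless to him, and faces one buyer. Her valuation $\theta$ has lowest value $\underline v>0$ and highest value $\bar v$. After a sale, only $y^*$ is feasible. Let $\Pi=\max_p\,p\Pr(\theta\ge p)$ be the monopoly profit.

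### 2.1 *Self-enforcing outcomes*

A *quitting time* $\tau\in\{0,1,\dots,\infty\}$ is a stopping time of the allocation path. It is the last period in which an agent participates.

**Definition 1.** *A feasible outcome $\eta$ with marginal $\mu$ is self-enforcing if two conditions hold. First, for all $i,\theta_i,\theta_i'$ and all quitting times $\tau$,*
$$\sum_{\theta_{-i}}\mu(\theta)\,\mathbb E_{\eta_\theta}\Big[\sum_{t\ge1}\delta^{t-1}U_{it}(\theta)\Big]\ \ge\ \sum_{\theta_{-i}}\mu(\theta)\,\mathbb E_{\eta_{(\theta_i',\theta_{-i})}}\Big[\sum_{t\le\tau}\delta^{t-1}U_{it}(\theta)\Big].\tag{IC}$$
*Second, for every $t$ and every allocation history $a^{t-1}$,*
$$\mathbb E_\eta\Big[\mathbf 1\{a^{t-1}\}\sum_{s\ge t}\delta^{s-t}U_{0s}\Big]\ge0.\tag{PC}$$

Let $\mathcal S$ be the set of self-enforcing outcomes. The constraints are linear and weakly closed, and $a^*$ forever satisfies them. So $\mathcal S$ is nonempty, convex and compact.

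The *commitment value* is the principal's highest payoff when (PC) is dropped and (IC) is imposed only for $\tau\in\{0,\infty\}$.

### 2.2 *Discussion*

**Private communication:** The private game departs from the public one in three ways. Outputs may be private, the principal may send an input as in Myerson (1983), and the device is noisy. Section 4 keeps only the first.

**Beliefs:** If agents could hold arbitrary beliefs after a deviation, threats would be easy to construct. Consistency rules this out: all beliefs must be limits of Bayesian beliefs under common trembles. It does allow the chance of a mistaken offer to depend on the principal's signal, and we use this freedom.

We also use the fact that the signal has no largest value. An agent holding a largest value would not expect to win the bet, and the argument could unravel from there. We make no claim for finite-valued signals, or for refinements under which offers convey nothing.

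## 3. Revelation principle

**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$ and $\varepsilon\in(0,2/3]$, the set of equilibrium outcomes of the private game is $\mathcal S$.*

*Each $\eta\in\mathcal S$ arises in an equilibrium on whose path the agents always participate and are truthful, and the principal learns nothing about their types beyond what the allocations reveal. Every equilibrium outcome of the public game also belongs to $\mathcal S$.*

With public outputs, the mechanism must manage the principal's beliefs so as to control what he will want to offer next. Theorem 1 replaces this task with a participation constraint. His best equilibrium exists and maximizes a linear function on $\mathcal S$.

Necessity is immediate, because an agent can imitate another type and then abstain, and the principal can offer the null mechanism forever. We outline the converse.

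**Storing a report:** After an agent reports, the mechanism gives her a ticket bearing the report and a random code. It gives the principal a table of codes, which says nothing about the report. The next mechanism collects both, checks them, draws the next allocation, and issues new tickets. A forgery is likely to be caught, in which case money is burned. A chain of short-term mechanisms can thus execute a long-term contract, provided the principal keeps offering them.

**Rewarding rejection:** Suppose he offers something else. In the next period, each agent who abstained may guess the signal $j$ he held when he deviated, modulo $3$. A correct guess wins $K$, and an incorrect one costs a small amount. She guesses $k_i+1$. He knows that this is right with probability $\varepsilon/2$, and the stakes make the bet fair for him.

She reasons differently. Higher signals make him far more likely to tremble, so his deviation persuades her that $j$ is the highest value compatible with her own signal. She expects to win for sure. Rejection is therefore worth $\delta K$ to her, which is at least the whole surplus from accepting.

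**Generous offers:** Some offers are attractive even against this reward. They lose money on average, but a principal with the right private information might still gain from them. A fixed-point argument chooses the trembles so that the agents suspect whichever principal would gain most. Then none gains.

### 3.1 *The characterization at work*

A *screening problem* has one agent and time-invariant private values: $u_{1t}=u(y_t,\theta)$ and $u_{0t}=w(y_t)$, with $|u|,|w|\le K$. It comes in two versions.

- In the *repeated* version, every decision is always feasible. This is the setting of the ratchet effect.
- In the *one-time* version, only $y^*$ is feasible once another decision has been taken. Example 1 is of this kind.

An *auction* is the sale of one durable good to $N$ buyers with independent, nonnegative private values.

**Corollary 1.** *In every screening problem and every auction, the private game has an equilibrium in which the principal earns the commitment value. He runs an optimal static mechanism in every period in the repeated version, and once otherwise.*

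The next result shows that privacy is responsible.

**Proposition 1.** *In Example 1, suppose $\Pi>\underline v$. For every $\delta$, the seller earns less than $\Pi$ in every perfect Bayesian equilibrium of the public game.*

Thus the inclusion of public outcomes in private outcomes can be strict, however small $\varepsilon$ is.

## 4. Outputs observed only by the principal

We now remove the principal's input, the agent's outputs, the public outputs, and the device.

### 4.1 *The private-output game*

There is one agent. Fix finite sets $M$ and $S$. A mechanism has three parts:

- A kernel $\varphi$ from the agent's inputs $M$ to lotteries over outputs in $S$ and feasible allocations.
- A possibly trivial *key exchange*. The agent enters a key from a countable set, and the principal receives a random key drawn from a specified channel. Each key of either player is compatible with finitely many keys of the other.
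- A payoff-irrelevant name $\ell\in\mathbb N$.

Only the principal sees the output and his key. These are mechanisms in the sense of DS, with countable message sets. We keep $M$ finite because otherwise the agent might have no best response. Proposition 1 applies to this class when outputs are made public.

A principal who deviates before any key is exchanged cannot be punished with a bet, and we need some continuation equilibrium there. To obtain one, we let *mechanisms tremble* at those histories: a perturbation may replace $\varphi$ by a nearby full-support kernel, as with the mediator in Myerson (1986). Beliefs still obey Bayes' rule where possible, so the assessment is in particular a perfect Bayesian equilibrium.

### 4.2 *Attaining the commitment value*

A screening problem has a *highest type* $\bar\theta$ if $u(y,\bar\theta)\ge u(y,\theta)$ for all $y$ and $\theta$. It has *sure gains from trade* if
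$$\gamma:=\max_y\big[w(y)+\min_\theta u(y,\theta)\big]>0.$$

**Theorem 2.** *Consider a screening problem, repeated or one-time, with a highest type and sure gains from trade. Suppose that*
$$\delta^3\gamma>4(1-\delta)B\tag{1}$$
*and that $|M|,|S|\ge|\Theta|+2+1/(1-\delta)$. Then the private-output game has an equilibrium in which the principal earns the commitment value. Mechanisms tremble only after he deviates before the first key exchange.*

Without an input the principal cannot enter a simultaneous bet, and he would refuse to pay a large loss after the fact. So he pays in advance, by installments.

In each round he pays a small fee and asks for one of two passwords. He knows both. The agent knows one, but he does not know which. If she cannot answer, they trade on terms that repay his fee in expectation. If she answers, another round begins. He expects her to fail each round with probability one half. Having seen him deviate, she expects to be asked each time for the password she holds. Under (1), the fees she expects to collect exceed the gains from trade.

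**Example 1 revisited:** Here $\gamma=\underline v$ and $B=\bar v$. If $\bar v=3\underline v$, for instance, (1) holds for all $\delta\ge0.94$. The seller then posts the monopoly price once and never sells again. By Proposition 1, hiding the outputs from the buyer changes the set of equilibrium outcomes whenever $\Pi>\underline v$. We do not claim that every public outcome remains an equilibrium outcome of this game.

## 5. Conclusions and further directions

In the environments studied here, the loss from limited commitment depends on who sees the mechanism's messages. When they are public, the principal's beliefs constrain what he can credibly do. When they are private, his offers become signals, and sequential rationality may require no more than that he prefer continuing to shutting down. An argument that short-term contracting must produce price cuts or ratcheting therefore needs a restriction on private communication or on the inferences drawn from offers.

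Two questions remain. One is to characterize outcomes when signals take finitely many values or offers are uninformative. Tickets can still store reports there, so privacy may continue to matter. The other is to dispense with transfers, using continuation allocations as the stakes.

## Appendix A. Definitions and notation

**Normalization:** Let $N=1$. Let $\bar u_{it}(y^{t-1};\theta)$ be player $i$'s discounted payoff from period $t$ on if $a^*$ is implemented forever. Replace $u_{it}$ by
$$u_{it}+\delta\bar u_{i,t+1}(y^t;\theta)-\bar u_{it}(y^{t-1};\theta).$$
The new flow is bounded and vanishes when $y_t=y^*$. Total payoffs change only by a function of $\theta$.

**Consistency:** The principal randomizes over finitely many offers at each information set. Nodes made impossible by chance are deleted, except where mechanisms tremble. Every information set in our games is then finite.

A *perturbation* assigns a positive weight to every action at every information set. The weight of a node is the product of the chance probabilities and action weights leading to it. Normalizing within an information set gives a belief.

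An assessment is *consistent* if it lies in the closure, in the product topology, of the set of perturbations paired with their beliefs. Weights need not sum to one, because there are uncountably many offers. In a finite game this is the definition of Kreps and Wilson.

We index perturbations by $n\ge2$ and take all limits in $n$ along one fixed free ultrafilter. Every bounded sequence then converges. So if the weights converge to a strategy profile, that profile and the limit beliefs form a consistent assessment.

**One-shot deviations:** A consistent assessment is sequentially rational if no player gains by changing her action at a single information set (Hendon, Jacobsen and Sloth, 1996, for finite games). The argument carries over, with or without mechanism trembles. Limit beliefs obey Bayes' rule along any continuation strategy of the player herself. Induction therefore excludes deviations in finitely many periods, and discounting excludes the rest.

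**Trembles:** For $j\in\mathbb Z$, let $\kappa_n(j)=n^{\min\{j,n\}-n-1}$. For each fixed $j$,
$$\kappa_n(j)\to0\qquad\text{and}\qquad \kappa_n(j+1)/\kappa_n(j)\to\infty.\tag{2}$$

## Appendix B. Proof of Theorem 1

**Lemma B.1.** *In each of our games, the outcome of any Nash equilibrium is self-enforcing.*

*Proof.* Type $\theta_i$ can follow the strategy of $\theta_i'$ through period $\tau$ and abstain thereafter. By Assumption 1, this yields the right side of (IC). The principal can follow his strategy until $a^{t-1}$ occurs and then offer the null mechanism forever. This lowers his payoff by $\delta^{t-1}$ times the left side of (PC). ∎

For the converse, fix $\eta\in\mathcal S$.

### B.1 *The contract game*

Let $V$ bound the absolute value of all continuation payoffs. Choose an integer $R\ge\max\{2,1+V/K\}$ and write $[R]=\{1,\dots,R\}$. Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_N)$ of functions $f_i:\Theta_i\to[R]$.

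To *issue tickets* for a report profile $z$, a mechanism draws $f\in\mathcal F$ and functions $g_1,\dots,g_N:\mathcal F\to[R]$, uniformly and independently. It sends $(z_i,f_i(z_i),g_i)$ to agent $i$ and $(f,g_1(f),\dots,g_N(f))$ to the principal.

Define the mechanism $C(a^{t-1})$ as follows. If anyone abstains, it implements $a^*$. Otherwise it runs a test.

- In period 1, the inputs are reports $z_i$, and the test is always passed.
- Later, the inputs have the form of tickets, $(z_i,\alpha_i,g_i)$ and $(f,\beta_1,\dots,\beta_N)$. The test is passed if $f_i(z_i)=\alpha_i$ and $g_i(f)=\beta_i$ for all $i$, and $\eta_z(a^{t-1})>0$.

If the test is passed, the mechanism draws $a_t$ from $\eta_z(\cdot\mid a^{t-1})$ and issues fresh tickets for $z$. If not, it sounds a public alarm, implements $y^*$, and takes $K$ from every player.

Let $\Gamma$ be the game, without the device, in which the principal may offer only $C(a^{t-1})$ or the null mechanism. It ends, with continuation payoffs zero, after a null offer, an abstention, or an alarm. A player *conforms* if he or she never quits, reports truthfully, and always submits the latest ticket. If everyone conforms, the outcome is $\eta$.

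**Lemma B.2.** *The game $\Gamma$ has completely mixed profiles $\sigma^n$ whose limit, with the limit beliefs, is sequentially rational and conforms on its path.*

*Proof. Step 1: conforming is a Nash equilibrium.* Suppose everyone but agent $i$ conforms. If she submits a report $z_i'$ other than the one on her latest ticket, then $f_i(z_i')$ is uniform given all she knows. She passes with probability at most $1/R$, so her continuation payoff is at most
$$V/R-K(1-1/R)\le0.$$
Abstaining is at least as good.

If she keeps her report but alters the rest of the ticket, the result is either the same as under conforming or an alarm. Which one occurs depends only on code draws that are independent of types and allocations and are never used again. Randomizing between conforming and abstaining is at least as good.

Her tickets carry no information about the other types. Her payoff is therefore at most that of some initial report combined with a randomized quitting time. By (IC), she cannot gain.

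Now suppose the agents conform. If the principal submits $f'\ne f$, then $g_1(f')$ is uniform given all he knows, and his continuation payoff is at most zero by the same bound. If he submits $f$ with a wrong $\beta_i$, the alarm sounds. In both cases the null offer is at least as good. His tickets are independent of types and allocations, so he can do no better than with a randomized stopping time. By (PC), he cannot gain.

*Step 2: unilateral deviations are invisible while $\Gamma$ continues.* If the test was passed in period $t$, then $\eta_z(a^t)>0$ for the submitted profile $z$, and $z_i=\theta_i$ for every conforming agent. The prior has full support, and all code values have positive probability. Hence each conforming player is at an information set that has positive probability when everyone conforms. Call such sets *on path*.

*Step 3: completing the strategies.* Fix $n$. At every information set, let the player randomize uniformly with probability $1/n$. With the remaining probability, she conforms if the set is on path and chooses freely otherwise.

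Treat each off-path information set as a separate player who maximizes the conditional expected payoff there. This payoff is continuous in the product topology and affine in that player's own choice. By the Fan–Glicksberg fixed-point theorem, there is an equilibrium $\sigma^n$.

In the limit, no one-shot deviation is profitable at an off-path set. At an on-path set, beliefs are those generated by conforming. By Step 2, a deviator there faces opponents who keep conforming, so by Step 1 she does not gain. ∎

### B.2 *States and regular offers*

Play in the private game moves among three kinds of public state. Each has a *scheduled* mechanism.

- In *Contract*, it is $C(a^{t-1})$.
- In *Idle*, it is the null mechanism.
- In *Bet*$(J)$, for a nonempty set $J$ of agents, it implements $y^*$ and takes inputs in $\mathbb Z/3\mathbb Z$. Each participating $i\in J$ receives $K$ from the principal if their inputs agree. Otherwise she pays him $K$ with probability $\varepsilon/(2-\varepsilon)$.

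An offer is *regular* if it is scheduled or null, and *irregular* otherwise. Play starts in Contract and stays there while $\Gamma$ continues. After an irregular offer in any state, if a nonempty set $J$ abstains, the next state is Bet$(J)$. In all other cases the next state is Idle.

The principal never makes an irregular offer. In Contract, play follows Lemma B.2, with weights $\sigma^n$. In the other states he offers the scheduled mechanism. Agents participate in null mechanisms and in bets. In a bet, the principal enters $j$ and agent $i$ enters $k_i+1$, modulo $3$, using the signals of the *preceding* period. These actions and their regular alternatives get weight equal to their probability plus $1/n$.

### B.3 *Irregular offers*

A player's *record* $h_i$ consists of her type, if any, and her past inputs and private outputs, omitting inputs to scheduled bets. At each public history there are finitely many feasible record profiles $h=(h_0,h_{-0})$.

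We define weights by induction on the period, preserving the following product form. The weight of a node is a factor $\pi^n(h)$ times one factor for each period $s$. The period-$s$ factor involves only the signals of period $s$ and the inputs to a bet in period $s+1$, if there is one. Beliefs about records and about the signals of different periods are then independent.

Fix a public history and an irregular offer. Write $\pi^n(h_0)$ and $\pi^n(h_{-0}\mid h_0)$ for the marginal and conditional weights. Consider the following finite auxiliary game.

- A *selector* chooses a distribution $\tilde\lambda$ over the principal's feasible records. Let $\lambda$ put weight $1-1/n$ on $\tilde\lambda$ and $1/n$ on the uniform distribution.
- Each record $h_0$ chooses an input. Its payoff $D(h_0)$ is the expectation of $U_{0t}$ under $\pi^n(\cdot\mid h_0)$.
- Each record $h_i$ of an agent chooses an input or abstains. Its payoff $H_i(h_i)$ is the expectation of
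$$\mathbf 1\{\text{her record is }h_i\text{ and she participates}\}\,(U_{it}-\delta K)$$
under the distribution $\lambda(h_0)\pi^n(h_{-0}\mid h_0)$.
- The selector's payoff is $\sum_{h_0}\tilde\lambda(h_0)D(h_0)$.

Take a Nash equilibrium, and denote its values by $\lambda^n$, $D^n$ and $H_i^n$. For every realization of play,
$$U_{0t}+\sum_{i\text{ participates}}(U_{it}-\delta K)\le0.$$
Indeed, all flows vanish if nobody participates. Otherwise the abstainers get zero and the total flow is at most $B\le\delta K$.

Each $H_i^n(h_i)$ is nonnegative, since abstaining is possible. Taking expectations therefore gives $\sum_{h_0}\lambda^n(h_0)D^n(h_0)\le0$. The selector puts all weight on maximizers of $D^n$, so $(1-1/n)\max D^n\le V/n$. Hence
$$\lim_n D^n(h_0)\le0\quad\text{for every }h_0.\tag{3}$$

At record $h_0$ and current signal $j$, give the offer the weight
$$c_n\,\frac{\lambda^n(h_0)}{\pi^n(h_0)}\,\kappa_n(j),\tag{4}$$
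where $c_n>0$ is small enough that $c_n\lambda^n(h_0)/\pi^n(h_0)\le1$ for all $h_0$. This weight tends to zero. After the offer, give each action its probability in the auxiliary equilibrium plus $1/n$, and let the strategies be the limits. These weights depend only on records, so the product form is preserved.

### B.4 *Sequential rationality*

Everyone's continuation payoff in Idle is zero.

*Bets.* Consider the signals of a period in which an irregular offer was made. By (2) and (4), agent $i$ is certain that $j=k_i+1$, both when she responds to that offer and when she bets. So each $i\in J$ expects to receive $K$, the most the bet can pay. Other agents are indifferent.

The responses to the offer do not depend on signals, so the principal's belief about the errors $e_i$ is their prior distribution. His input $j$ agrees with agent $i$'s with probability $\varepsilon/2$. His expected payment to her is
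$$K\frac\varepsilon2-K\Big(1-\frac\varepsilon2\Big)\frac{\varepsilon}{2-\varepsilon}=0.$$
His other two inputs agree with hers with probabilities $1-\varepsilon\ge\varepsilon/2$ and $\varepsilon/2$. So his input is optimal, and the bet is worth zero to him, the same as the null offer.

*Responses to irregular offers.* An agent who abstains expects $\delta K$. One who participates gets her current flow and nothing afterwards. The principal expects his current flow and nothing afterwards.

By (4), the $n$th beliefs about records are exactly those of the auxiliary game. Its best-response inequalities pass to the limit, so all responses are optimal. By (3), the offer is worth at most zero to the principal.

*Choice of offer.* The null offer is always worth zero, so no irregular offer is profitable. In Contract, beliefs about records and payoffs from regular actions are those of $\Gamma$, and Lemma B.2 applies.

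No one-shot deviation is profitable, so the assessment is an equilibrium. Its outcome is $\eta$, and its path has the stated properties. With Lemma B.1, this proves Theorem 1. ∎

## Appendix C. Proofs for Section 3.1

**Proof of Corollary 1.** Consider a screening problem. A static menu gives each type a lottery $q_\theta$ over decisions and a real price $p_\theta$, subject to incentive compatibility and participation. Let $\Pi^*$ be the highest expected profit from a menu.

Take any outcome that satisfies (IC) for $\tau\in\{0,\infty\}$. In the repeated version, its discounted average decisions and payments form a menu. In the one-time version, so do its discounted probabilities of decisions other than $y^*$, together with its total discounted payments. Burning money only lowers the principal's receipts. So the commitment value is at most $\Pi^*/(1-\delta)$ or $\Pi^*$, respectively.

No item in an optimal menu makes a loss. Otherwise, deleting all such items and letting the affected types choose again, with the outside option available, would raise profit. Hence $-w(q_\theta)\le p_\theta\le u(q_\theta,\theta)$, and all prices lie in $[-K,K]$.

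In the repeated version, draw from the reported type's item independently in each period. A report $\theta'$ and a quitting time $\tau$ give type $\theta$ the payoff
$$\big(u(q_{\theta'},\theta)-p_{\theta'}\big)\,\mathbb E\sum_{t\le\tau}\delta^{t-1},$$
so (IC) holds. Condition (PC) holds because no item makes a loss. In the one-time version, run the menu in period 1 and implement $a^*$ afterwards. Both conditions are immediate.

For an auction, discounted winning probabilities and payments define a static auction in the same way. An optimal static auction can be chosen so that each bidder's payment depends only on her report and lies between zero and her value. Running it once is self-enforcing. Theorem 1 now applies in all cases. ∎

**Proof of Proposition 1.** Fix a perfect Bayesian equilibrium. Let $\omega\ge0$ be the infimum of the seller's continuation payoffs over histories at which the good is unsold. We first show that $\omega\ge\underline v$.

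Suppose not. At any such history, let him post a price $p$ with
$$\omega<p<(1-\delta)\underline v+\delta\omega.$$
Accepting gives the buyer at least $\theta-p$. Suppose rejection has positive probability, and let $m\ge\underline v$ be the posterior mean valuation after it. Total continuation surplus is at most $m$, and the seller gets at least $\omega$. Averaging over the buyers who reject gives $m-p\le\delta(m-\omega)$, contrary to the choice of $p$. So the price is accepted for sure. The seller then gets at least $p>\omega$ at every such history, a contradiction.

Let $Q$ be the lowest type's discounted probability of trade. By the usual revenue bound for incentive compatible menus, the seller earns at most $Q\underline v+(1-Q)\Pi$. If he earns $\Pi>\underline v$, then $Q=0$. The good is then unsold at each date $t$ with probability at least $\mu(\underline v)$, so
$$\mathbb E\big[\mathbf 1\{\text{unsold at }t\}\cdot\text{seller's continuation payoff}\big]\ge\underline v\,\mu(\underline v).$$
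The buyer's continuation payoff is nonnegative. The left side is therefore at most $\bar v$ times the probability of a sale at a finite date $s\ge t$. This tends to zero as $t\to\infty$, a contradiction. ∎

## Appendix D. Proof of Theorem 2

### D.1 *A continuation equilibrium without keys*

**Lemma D.1.** *Let $\nu^n$ be full-support priors with limit $\nu$. The private-output game with prior $\nu$ has a sequentially rational assessment that is a limit of perturbations with mechanism trembles, the $n$th of which has prior $\nu^n$.*

*Proof.* In every key exchange, let the agent draw her key from a fixed full-support distribution, and let both players ignore keys. It suffices to specify the rest of the play.

*Finite games.* Let $G_n$ have prior $\nu^n$, end after period $n$, and have no names. At each history, restrict the principal to a finite $1/n$-dense set of feasible kernels with full support. Choose a sequential equilibrium of $G_n$ (Kreps and Wilson, 1982).

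*Few offers.* At a public history in period $t$, the number of nodes $(h_0,h_1)$, that is, pairs of private histories, is at most $|\Theta|(|M||S|)^{t-1}$. Let $d_t$ be three times this number. Let $v_i(h_0,h_1,\varphi)$ be player $i$'s continuation payoff after offer $\varphi$.

To each $\varphi$ associate the vector $\xi_\varphi$ listing, for all nodes,
$$\sigma(\varphi\mid h_0),\qquad\sigma(\varphi\mid h_0)\,v_0(h_0,h_1,\varphi),\qquad\sigma(\varphi\mid h_0)\,v_1(h_0,h_1,\varphi).$$
By Carathéodory's theorem for cones, $\sum_\varphi\xi_\varphi=\sum_\varphi\zeta_\varphi\xi_\varphi$ for some $\zeta\ge0$ with at most $d_t$ nonzero entries. Replace $\sigma(\varphi\mid h_0)$ by $\zeta_\varphi\sigma(\varphi\mid h_0)$.

The probabilities still sum to one, all node payoffs are unchanged, and the principal still uses only optimal offers. The old beliefs remain consistent, because a factor common to all $h_0$ cancels in Bayes' rule. Doing this at every public history gives a sequential equilibrium that uses at most $d_t$ offers at each.

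List these offers as $\varphi^n_1,\dots,\varphi^n_{d_t}$, padding with entries of probability zero. Also choose a completely mixed profile whose probabilities and beliefs are within $1/n$ of this equilibrium.

*The limit.* By induction on its length, we assign to each public history of the full game a *shadow* in $G_n$, for all large $n$. The shadow has the same participation decisions and allocations.

Call an offer *listed* if its key exchange is trivial, its name is some $\ell\le d_t$, and its kernel is $\lim_n\varphi^n_\ell$, computed at the shadows of the current history. Its shadow is $\varphi_\ell^n$, and its probability is the limit of the probabilities of entry $\ell$. Every other offer has probability zero, and its shadow is a nearest kernel available in $G_n$. Define the agent's choices and all beliefs as the limits of those at the shadows.

For the $n$th perturbation, replace each kernel by its shadow and use the completely mixed profile of $G_n$. Multiply the weight of an offer by $1/n$ if it is unlisted or corresponds to a padding entry. This factor does not affect beliefs, and the weights converge to the strategies just defined.

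The node payoffs in $G_n$ satisfy a one-period recursion whose number of terms does not depend on $n$. Their limits are bounded and satisfy the recursion of the limit strategies. By discounting, these limits are the continuation payoffs of the limit strategies. Every one-shot inequality in $G_n$ passes to the limit, including those for unlisted offers. ∎

### D.2 *Parameters and keys*

Let $y^\circ$ attain $\gamma$, and set $s(\theta)=u(y^\circ,\theta)+w(y^\circ)\in[\gamma,B]$. Let
$$b=\delta\gamma/4,\qquad R=\lceil1/(1-\delta)\rceil.$$
By (1), there is an integer $L$ with $\delta^2b(1-\delta^L)/(1-\delta)\ge B$. For $r=1,\dots,L+1$, define
$$V_r(\theta)=b\,\frac{1-\delta^{L+1-r}}{1-\delta}+\delta^{L+1-r}s(\theta).$$
Since $b/(1-\delta)\ge B$,
$$s(\theta)\le V_r(\theta)\le\frac b{1-\delta}\qquad\text{and}\qquad\delta^2V_1(\theta)\ge B.\tag{5}$$

A key has $L$ independent components. In component $r$:

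- $j_r\in\mathbb Z$ has probability proportional to $2^{-|j_r|}$;
- $k_r$ equals $j_r-1$ or $j_r$, with equal probability;
- the passwords $c_r^0,c_r^1$ are independent and uniform on $[R]$.

Let $e_r\in\{0,1\}$ be the parity of $k_r+1$. The principal's half of the component is $(j_r,c_r^0,c_r^1)$. The agent's half is $(k_r,c_r^{e_r})$. Given his half, $e_r$ is a fair bit.

In the *standard exchange*, the agent draws her half of the key from its marginal distribution. The channel draws his half from the conditional distribution. Each half is compatible with finitely many of the other.

### D.3 *Strategies*

The states below are determined by either player's own history. Surplus inputs in $M$ duplicate an existing input. Each state except Open and Done keeps a *spare* key, namely the last one exchanged in a scheduled mechanism.

**Open.** Play starts here. The principal offers a menu, which includes $a^*$, together with the standard exchange.

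- In period 1 it is the optimal menu of Appendix C.
- Later it is the menu that sells $\bar\theta$'s surplus-maximizing decision at $\bar\theta$'s full value.

The agent participates and takes her best item, breaking ties as the menu intends. Play then moves to Repeat in the repeated version and to Idle in the one-time version.

If she abstains, the state remains Open. In period 1, abstention has weight $1/n$ for $\bar\theta$ and $1/n^2$ for other types. Later it has weight $1/n$ for all. So the principal's belief in any later Open state is concentrated on $\bar\theta$.

Any other offer has weight $1/n$. After it, play follows the assessment of Lemma D.1 for the current sequence of beliefs, starting from that offer.

**Repeat.** He offers the same menu without a key exchange, and she takes her best item. The state remains Repeat.

**Idle.** He offers the null mechanism.

**Renew.** He offers $a^*$ with the standard exchange, and she participates. The old spare key becomes *active*, the new key becomes the spare, and play moves to Round 1.

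**Round $r\le L$.** There are two scheduled mechanisms, named $0$ and $1$. Each implements $y^*$, pays the agent $b$, and relays her input to the principal. Her input is a password in $[R]$ or "concede."

Using the active key, he offers the mechanism named by the parity of $j_r$. She submits her password if the name is $e_r$, and concedes otherwise. A concession leads to Sale, and any password leads to Round $r+1$.

**Round $L+1$.** The scheduled mechanism sells $y^\circ$ at price $-w(y^\circ)$. She accepts, and play moves to Idle.

In Rounds $2,\dots,L+1$, he makes the null offer instead if the password just submitted differs from the one named in the preceding round.

**Sale.** He sells $y^\circ$ at price $\gamma/2-w(y^\circ)$. She accepts, and play moves to Idle.

**Done.** In the one-time version, a decision other than $y^*$ in any of the states above leads here permanently. He offers the null mechanism, and she responds to any offer by maximizing her current payoff. Both get zero, and no offer is profitable.

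Outside Open and Done, a null offer leads to Idle, and so does abstention from a scheduled mechanism. An offer that is neither scheduled nor null is *irregular*. Participating in it leads to Idle (or Done), and abstaining leads to Renew.

Facing an irregular offer, the agent compares $\delta^2V_1(\theta)$ with the expected current payoff from each input. She picks the best option by a rule that depends only on $\theta$ and the offer. Any key exchange attached to an irregular offer is ignored, as in Lemma D.1.

An irregular offer has weight $\prod_{r=1}^L\kappa_n(j_r)$, computed from the spare key. The agent's keys have weights equal to their probabilities. Every remaining action has weight equal to its probability plus $1/n$. All prices used lie in $[-K,K]$.

### D.4 *Sequential rationality*

*Beliefs.* Until a component is used in its round, no action weight depends on it except through the factors $\kappa_n(j_r)$. Two facts follow.

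(a) The principal regards each unused $e_r$ as a fair bit, independent of everything else he has seen.

(b) After an irregular offer, (2) makes the agent certain that $j_r=k_r+1$ in every unused component of the key that was then spare. She therefore expects him to name $e_r$. Every active key was spare during an irregular offer. Moreover, when she acts in round $r$, she regards $c_r^{1-e_r}$ as uniform, because no action so far has depended on it.

*The principal.* Sale is worth $\gamma/2$ to him. Idle and Round $L+1$ are worth zero. By (a) and backward induction, either name in Round $r\le L$ is worth
$$-b+\delta\Big(\frac12\cdot\frac\gamma2+\frac12\cdot0\Big)=0.$$
So he is indifferent among the two names and the null offer, and Renew is worth zero. Repeat is worth at least zero under any belief, because no item makes a loss.

If the agent rejects an irregular offer, he gets zero. If type $\theta$ accepts it, her expected current payoff is at least $\delta^2V_1(\theta)\ge B$. His expected current payoff against that type is then at most zero, and nothing follows. So irregular offers are never profitable.

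In Open he earns the commitment value for his current belief. Any other offer yields at most his payoff in the equilibrium of Lemma D.1. By Lemma B.1, that payoff is at most the commitment value.

*The agent.* Sale gives her $s(\theta)-\gamma/2\ge\gamma/2$, and Round $L+1$ gives her $s(\theta)$. She accepts both.

Consider Round $r\le L$. By (b) and backward induction, a correct password yields $b+\delta V_{r+1}(\theta)$. A wrong password yields $b$, abstaining yields zero, and conceding yields $b+\delta(s(\theta)-\gamma/2)$.

If the name is $e_r$, submitting her password is optimal by (5) and gives $V_r(\theta)$. If it is not, a guess is correct with probability $1/R$. By (5), guessing yields at most
$$b+\frac{\delta b}{(1-\delta)R}\le b+\delta b\le b+\frac{\delta\gamma}2,$$
so conceding is optimal.

It follows that she participates in Renew and that rejecting an irregular offer is worth $\delta^2V_1(\theta)$. Her response to such an offer is therefore optimal.

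A newly exchanged key matters only after a later irregular offer, which she does not expect. She is thus willing to randomize over keys as prescribed.

In Repeat, taking her best item is optimal. In Open, abstaining leads to a menu that leaves no type a rent, because $\bar\theta$ is the highest type. So she participates.

No one-shot deviation is profitable. On the path, the optimal menu is run in every period in the repeated version and once in the one-time version. The principal earns the commitment value. ∎
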